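# A Short Proof of the Structure Theorem for Optimal Energy Trade-off Schedules

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider minimizing fractional weighted delay plus β times energy on a speed scalable processor with a convex power function. Barcelo, Cole, Letsios, Nugent and Pruhs showed that optimal schedules are upper envelopes of lines, that the optimum is essentially unique, and that the lines move continuously with β. We derive all three statements from one inequality, the subgradient inequality for the optimal cost as a function of the job sizes. The continuity proof becomes a few lines long. Like the original convex program, it assumes a differentiable power function and no maximum speed. A second short argument removes both assumptions, provided the lowest valid lines are chosen, and bounds how fast the lines move. Continuity is over those β > 0 for which an optimal schedule exists. We show that this is every β > 0 if speed is bounded or power grows superlinearly.**

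***Keywords*—scheduling; energy; speed scaling; fractional delay; convexity**

## 1. Introduction

A speed scalable processor is in the position of a driver who is running late. Hurrying saves time but wastes fuel, and the right pace depends on what the time is worth. In scheduling, this exchange rate is a parameter β, and the goal is to minimize a measure of delay plus β times energy. Since a user may adjust β, one would like to know both what the best schedule looks like and how it responds to such an adjustment.

Barcelo, Cole, Letsios, Nugent and Pruhs [1] answered both questions for fractional weighted delay. They named the derivative of power with respect to speed *hypopower*, and gave each job a linearly decreasing hypopower function. Their main result has three parts:

- A feasible schedule is optimal exactly when the lines can be placed so that it always runs a job whose line is highest, at the hypopower given by that line.
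- The optimal schedule is essentially unique.
- The initial heights of the lines depend continuously on β.

[1] obtains the first part from the Karush-Kuhn-Tucker (KKT) conditions of a time-indexed convex program. For the second, it transforms one schedule into another job by job while comparing areas under envelopes. The third part is the longest. It repeats the transformation, treats upward and downward jumps separately, and estimates how the crossing times of pairs of lines move.

Our proof starts by letting the job sizes vary. The optimal cost is a convex function of the sizes, so it has a subgradient, which we call a *price vector*. The price vectors turn out to be exactly the valid vectors of initial hypopowers, and this gives the first part. A price vector is defined without reference to any schedule, so all optimal schedules follow the same lines. This gives the second part. Finally, price vectors are defined by weak inequalities that survive a limit in β, which gives the third. No schedule is transformed into another, and no crossing time is computed. The whole proof is in sections 3 and 4.1.

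We then give two supplements. The convex program of [1] has a differentiable power function and no maximum speed, although the model of [1] permits a maximum speed. Our proofs of the first two parts need neither assumption, but without them the initial hypopowers may not be unique. In section 4.2 we show that the least valid choice is still continuous, and we bound its rate of change. The lack of such a bound was noted in [1, section 4.3]. In section 5 we show that an optimal schedule exists when speed is bounded or power is superlinear. We do not revisit the algorithms of [1] or its results on product objectives.

### 1.1. Related Results

The theorem that we prove, and the envelope picture behind it, are due to [1]. That work built on [2], which followed the optimal schedule for unit jobs as the energy budget changes. The objective of delay plus energy is from [3], and the model with general power functions is from [4].

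The closest later work is [5], which used a primal-dual formulation and a similar geometry of lines to compute optimal schedules for discrete speeds in polynomial time. [6] gave a polynomial time result for continuous speeds. For integral delay, [7] showed that several variants are NP-hard. We know of no proof of the continuity statement other than the one in [1].

Our tools are standard, and our contribution is the observation that they suffice. Viewing multipliers as subgradients of the optimal value is classical [8, section 29], as is the fact that subgradients pass to limits [8, section 24]. We prove the cases that we need. [9] uses the same viewpoint for continuity of equilibrium costs in congestion games, and [10] uses Lagrangian duality for online speed scaling. Section 4.2 borrows from [1] the idea of adding up the work done on a set of jobs whose lines rise. Looking only at the lines that rise most is the usual maximum principle argument, and [11] gives comparison principles of this kind for optimal transport.

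## 2. Preliminaries

There are $n$ jobs. Job $j$ has release time $r_j$, size $p_j>0$, weight $w_j>0$ and density $d_j=w_j/p_j$. The first release is at time 0, and we write $p=(p_1,\dots,p_n)$.

The allowable speeds form an interval $[0,\infty)$ or $[0,s_{\max}]$ with $s_{\max}>0$. On this interval the power function $P$ is continuous, convex and nondecreasing. Static power, charged over a long fixed horizon as in [1], only adds a constant to the objective, so we take $P(0)=0$. We call $P$ *smooth* if it is differentiable and there is no maximum speed. Strict convexity is never assumed.

A *schedule* $x$ consists of integrable rates $x_j(t)\ge0$, with $x_j(t)=0$ for $t<r_j$, such that the speed $S(t)=\sum_j x_j(t)$ is always allowable. Job $j$ is *run* at time $t$ if $x_j(t)>0$. Let $W(x)$ be the vector of works $\int_0^\infty x_j(t)\,dt$. The schedule is *feasible* if $W(x)=p$. For $\beta>0$, its cost is the objective divided by β:

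$$C(x)=\int_0^\infty\Big(P(S(t))+\sum_j\frac{d_j}{\beta}(t-r_j)\,x_j(t)\Big)\,dt .$$

A schedule is *optimal* if it has least cost among the feasible schedules.

As in the convex program of [1], jobs may share the processor. Sharing does not lower the infimum of the cost. To see this, cut time into intervals of length at most $\epsilon$, including a cut at each release. Within each interval keep the speeds, but process the jobs one after another. The cost changes by at most $\epsilon\sum_j w_j/\beta$.

We say that $h$ is a *hypopower of the speed $s$* if $s$ maximizes $hs-P(s)$ over the allowable speeds. For smooth $P$, this means $h=P'(s)$ when $s>0$, and $h\le P'(0)$ when $s=0$. Two facts follow from the definition.

- **(H1)** The hypopowers of a given speed form an interval. This interval is unbounded below for speed 0, and lies in $[0,\infty)$ for a positive speed.
- **(H2)** If $h_1<h_2$ are hypopowers of $s_1$ and $s_2$ respectively, then $s_1\le s_2$. Indeed, adding the two defining inequalities gives $(h_2-h_1)(s_2-s_1)\ge0$. Hence only countably many $h$ are hypopowers of more than one speed, since their sets of speeds span intervals with disjoint interiors.

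A vector $q\in\mathbb R^n$ of *initial hypopowers* defines one line per job, and an upper envelope:

$$Q_j(t)=q_j-\frac{d_j}{\beta}(t-r_j),\qquad Q(t)=\max_{j:\,r_j\le t}Q_j(t).$$

A released job is *on top* at time $t$ if $Q_j(t)=Q(t)$. Every line is strictly decreasing, so $Q$ takes each value at most $n$ times.

A schedule *follows* $q$ if, at almost every time $t$, every job that is run is on top and $Q(t)$ is a hypopower of $S(t)$. For smooth $P$ this is exactly the condition of [1]: $P'(S(t))=Q_j(t)$ if $j$ is run, and $P'(S(t))\ge Q_j(t)$ for every other released job.

**Theorem 1.** *Let $\beta>0$.*

*(a) A feasible schedule is optimal if and only if it follows some vector $q$.*

*(b) Any two optimal schedules have the same speed, and run jobs of the same density, at almost every time.*

*(c) Suppose $P$ is smooth. Whenever an optimal schedule exists, all optimal schedules follow one vector $q(\beta)$ and no other. The function $q(\beta)$ is continuous on the set of such β.*

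These three parts are Lemmas 1, 2 and 3 of [1]. By (b), the optimal schedule is unique when the densities are distinct. Otherwise it is unique up to exchanging work between jobs of equal density, which never affects the cost.

## 3. Characterizing Optimal Schedules by Prices

We define price vectors in section 3.1. In section 3.2 we identify them with the vectors followed by optimal schedules, and in section 3.3 we deduce uniqueness.

### 3.1. The Optimal Cost as a Function of the Sizes

Keep the release times and densities fixed. For $u\in\mathbb R^n$ with $u\ge0$, define

$$V(u)=\inf\{C(y): y\text{ is a schedule and }W(y)=u\}.$$

This is finite, because the jobs can be run one after another at a fixed positive speed. It is convex, because the schedules form a convex set on which $C$ is convex and $W$ is linear.

A finite convex function on a convex subset of $\mathbb R^n$ has a subgradient at every interior point [8, Theorem 23.4]. This is the only result that we cite in proving Theorem 1. Since all $p_j>0$, it gives a vector $q$ such that

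$$V(u)\ \ge\ V(p)+q\cdot(u-p)\qquad\text{for all }u\ge0. \tag{1}$$

We call any vector satisfying (1) a *price vector* for β.

### 3.2. Optimality Conditions

Imagine that the processor has no obligation to finish the jobs, but is paid $q_j$ for each unit of work on job $j$. Its decisions at different times are then independent, and the best decision at each time is to follow $q$.

**Lemma 1.** *A schedule $x$, feasible or not, follows $q$ if and only if it minimizes $C(y)-q\cdot W(y)$ over all schedules $y$.*

*Proof:* We have

$$C(y)-q\cdot W(y)=\int_0^\infty g_t(y(t))\,dt,\qquad\text{where } g_t(z)=P\Big(\sum_j z_j\Big)-\sum_j Q_j(t)z_j .$$

Let $z$ be a vector of rates allowed at time $t$, with total speed $s$. Then $g_t(z)\ge P(s)-Q(t)s$, with equality exactly when $z$ runs only jobs on top. So $z$ minimizes $g_t$ exactly when it runs only jobs on top and $Q(t)$ is a hypopower of $s$. Thus following $q$ means minimizing the integrand at almost every time, and this minimizes the integral.

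Conversely, suppose that $x$ minimizes the integral, which is then finite, but fails to minimize $g_t$ on a set of times of positive measure. At each such time some allowed rational vector $z$ is strictly better than $x(t)$, since $g_t$ is continuous and a better vector can be rounded down. There are countably many rational vectors, so a single $z$ is allowed and strictly better on a bounded set of positive measure. Using $z$ on that set lowers the integral, a contradiction. ■

**Lemma 2.** *A feasible schedule $x$ follows $q$ if and only if $x$ is optimal and $q$ is a price vector.*

*Proof:* Group the schedules $y$ in Lemma 1 by their work $u=W(y)$. Then $x$ follows $q$ if and only if

$$C(x)-q\cdot p\ \le\ V(u)-q\cdot u\qquad\text{for all }u\ge0 .$$

The case $u=p$ says that $x$ is optimal, that is, $C(x)=V(p)$. Given this, the displayed condition is (1). ■

Since a price vector exists, Theorem 1(a) follows.

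### 3.3. The Prices Determine the Schedule

Lemma 2 says that every optimal schedule follows every price vector. For uniqueness it only remains to read the schedule off the envelope.

**Lemma 3.** *Any two optimal schedules have the same speed, and run jobs of the same density, at almost every time. If $P$ is smooth and an optimal schedule exists, then there is exactly one price vector.*

*Proof:* Fix a price vector $q$. Both schedules follow it. By (H2), and because $Q$ takes each value at most $n$ times, $Q(t)$ determines the speed at all but countably many times. Two lines with different densities cross only once, so at all but finitely many times the jobs on top have a common density.

Now let $P$ be smooth, and fix an optimal schedule. It runs job $j$ on a set of positive measure. Any price vector satisfies $q_j=P'(S(t))+d_j(t-r_j)/\beta$ almost everywhere on this set, which determines $q_j$. ■

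This proves Theorem 1(b) and the first claim of Theorem 1(c).

## 4. Varying the Cost of Energy

We now let β vary, and write $V_\beta$ for $V$. Section 4.1 completes the proof of Theorem 1. Section 4.2 extends its last part to power functions that are not smooth.

### 4.1. The Prices are Continuous in β

The optimal cost is continuous in β, so we can simply take limits in (1).

**Lemma 4.** *Let $\beta_k\to\beta>0$, and let $q^k$ be a price vector for $\beta_k$. Then the sequence $q^k$ is bounded, and each of its limit points is a price vector for β.*

*Proof:* Replacing β by $\beta_k$ multiplies the cost of any schedule by a factor between $1$ and $\beta/\beta_k$. So $V_{\beta_k}(u)\to V_\beta(u)$ for every $u\ge0$. Let $e_j$ be the $j$th unit vector. Taking $u=p\pm p_je_j$ in (1) gives

$$V_{\beta_k}(p)-V_{\beta_k}(p-p_je_j)\ \le\ p_j\,q^k_j\ \le\ V_{\beta_k}(p+p_je_j)-V_{\beta_k}(p).$$

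The outer terms converge, so $q^k$ is bounded. Along any convergent subsequence, (1) passes to the limit for each fixed $u$. ■

If $P$ is smooth and optimal schedules exist for β and every $\beta_k$, then by Lemma 3 the bounded sequence $q(\beta_k)$ has $q(\beta)$ as its only limit point. Hence $q(\beta_k)\to q(\beta)$, and Theorem 1 is proved.

For the time-indexed program of [1], in which $P$ is smooth, the same proof gives (a) and (c). One only replaces the integrals by sums over time slots.

### 4.2. Maximum Speeds and the Rate of Change

When a maximum speed is reached, the envelope may rise above $P'(s_{\max})$, and the prices may have slack. For example, take $P(s)=s^2/2$ on $[0,1]$ and $\beta=1$, with two jobs whose values of $(r_j,p_j,d_j)$ are $(0,1,1)$ and $(1,3,\frac12)$. The optimal schedule follows $(q_1,2)$ for every $q_1\in[2,3]$. So a continuity statement must say which price vector is meant, and we choose the least one.

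**Theorem 2.** *Let $P$ be any power function as in section 2. For each $\beta>0$ that has an optimal schedule, there is a coordinatewise least price vector $q(\beta)$. Write $m(\beta)=\max_i q_i(\beta)$. If $\beta<\gamma$ both have optimal schedules, then for every job $j$,*

$$0\ \le\ \gamma\,q_j(\gamma)-\beta\,q_j(\beta)\ \le\ (\gamma-\beta)\,m(\beta), \tag{2}$$

$$|q_j(\gamma)-q_j(\beta)|\ \le\ \frac{\gamma-\beta}{\gamma}\,m(\beta)\ \le\ \frac{\gamma-\beta}{\beta}\,m(\gamma). \tag{3}$$

*In particular, $q(\beta)$ is continuous on the set of such β.*

Suppose an optimal schedule exists. It runs each job $j$ at some time when $Q_j(t)=Q(t)\ge0$, by (H1), so every price vector is nonnegative. The price vectors form a closed set by (1), so one of them has least coordinate sum.

The proof rests on the fact that the slope of the scaled line $\beta Q_j$ does not depend on β. Scaled lines only move up or down, and we examine those that move up the most.

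**Lemma 5.** *Let $x$ and $\hat x$ be optimal for β and $\hat\beta$, where either parameter may be the larger. Let $q$ be any price vector for β, and let $\hat q$ be a price vector of least sum for $\hat\beta$. Then for every job $j$,*

$$\hat\beta\hat q_j-\beta q_j\ \le\ c:=\max\{0,\ (\hat\beta-\beta)\max_i q_i\}.$$

*Proof:* We mark the speed, lines and envelope belonging to $\hat x$ and $\hat q$ with hats, and we ignore null sets of times. Put $\Delta_j=\hat\beta\hat q_j-\beta q_j$, so that $\hat\beta\hat Q_j(t)=\beta Q_j(t)+\Delta_j$ for all $t$. Suppose that $\Delta=\max_j\Delta_j$ exceeds $c$. Let $H$ be the set of jobs with $\Delta_j=\Delta$, and let $E$ be the set of times when $x$ runs a job of $H$.

Fix $t\in E$. Every released job $i$ has $\hat\beta\hat Q_i(t)\le\beta Q(t)+\Delta_i$, with equality for the jobs run by $x$. So $\hat\beta\hat Q(t)=\beta Q(t)+\Delta$, and only jobs of $H$ are on top under $\hat q$. Since $0\le Q(t)\le\max_i q_i$, we get

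$$\hat\beta\big(\hat Q(t)-Q(t)\big)=\Delta-(\hat\beta-\beta)Q(t)\ \ge\ \Delta-c\ >\ 0. \tag{4}$$

By (H2), $\hat S(t)\ge S(t)$. As $\hat x$ runs only jobs of $H$ during $E$,

$$\sum_{j\in H}p_j\ \ge\ \int_E\hat S\ \ge\ \int_E S\ \ge\ \sum_{j\in H}p_j .$$

Equality holds throughout. So $\hat S=S$ on $E$, and $\hat x$ runs no job of $H$ outside $E$.

Now lower $\hat q_j$ by $\epsilon>0$ for every $j\in H$, where $\hat\beta\epsilon$ is smaller than $\Delta-c$ and than $\Delta-\Delta_i$ for all $i\notin H$. We check that $\hat x$ follows the new vector.

- On $E$, the same jobs stay on top. By (4), the new envelope $\hat Q(t)-\epsilon$ lies between $Q(t)$ and $\hat Q(t)$. Both are hypopowers of $\hat S(t)=S(t)$, so by (H1) the new value is one as well.
- Outside $E$, if $\hat x$ runs any jobs, then their lines have not moved and are still on top. If $\hat x$ idles, then the envelope has not risen, and by (H1) it is still a hypopower of speed 0.

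By Lemma 2 the new vector is a price vector. It has a smaller sum than $\hat q$, a contradiction. ■

*Proof of Theorem 2:* Lemma 5 with $\hat\beta=\beta$ shows that a price vector of least sum is coordinatewise least. Applying the lemma to β and γ in both orders gives (2). Next,

$$\gamma\big(q_j(\gamma)-q_j(\beta)\big)=\big(\gamma q_j(\gamma)-\beta q_j(\beta)\big)-(\gamma-\beta)q_j(\beta)$$

is a difference of two numbers in $[0,(\gamma-\beta)m(\beta)]$. This gives the first inequality of (3). The second follows from $\beta m(\beta)\le\gamma m(\gamma)$, which holds by (2). The two bounds give continuity from the right and from the left, respectively. ■

[1] observed that initial hypopowers need not be monotone in β. By (2), they become monotone once they are multiplied by β.

## 5. Existence of an Optimal Schedule

In the finite convex program of [1], existence follows from compactness. In continuous time some hypothesis is needed. For example, with $P(s)=s$ and no maximum speed, every schedule is improved by running faster. We show that the natural hypothesis suffices, by breaking the ties on the envelope in the right proportions.

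**Lemma 6.** *If there is a maximum speed, or if $P(s)/s\to\infty$, then for every $\beta>0$ there is an optimal schedule that runs one job at a time.*

*Proof:* Under either hypothesis, every real $h$ is a hypopower of some speed. Let $\sigma(h)$ be the least such speed. The function σ is nondecreasing by (H2), and is zero for $h\le0$. For a vector $q$ and an ordering π of the jobs, let $x^{q,\pi}$ be the schedule that runs the first job on top, in the order π, at speed $\sigma(Q(t))$. This schedule follows $q$.

Fix a price vector $q$. We claim that $p$ is in the convex hull of the finitely many vectors $W(x^{q,\pi})$. If not, some $v\in\mathbb R^n$ satisfies $v\cdot W(x^{q,\pi})<v\cdot p$ for all π. Let π order the jobs by nonincreasing $v_j$, and let $y_\epsilon=x^{q+\epsilon v,\pi}$ for $0<\epsilon\le1$. Lemma 1 and (1) respectively give

$$C(y_\epsilon)-(q+\epsilon v)\cdot W(y_\epsilon)\ \le\ V(p)-(q+\epsilon v)\cdot p,$$

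$$C(y_\epsilon)-q\cdot W(y_\epsilon)\ \ge\ V(p)-q\cdot p .$$

Subtracting yields $v\cdot W(y_\epsilon)\ge v\cdot p$.

At any fixed time $t$, the schedule $y_\epsilon$ selects the same job as $x^{q,\pi}$ once $\epsilon$ is small. Its speed tends to $\sigma(Q(t))$ as $\epsilon\to0$, except at the countably many times when σ is discontinuous at $Q(t)$. The schedules $y_\epsilon$ have uniformly bounded speeds and all idle after a common time. By bounded convergence, $v\cdot W(x^{q,\pi})\ge v\cdot p$, a contradiction.

So some convex combination of the schedules $x^{q,\pi}$ is feasible. It has speed $\sigma(Q(t))$ and runs only jobs on top, so it follows $q$. The release times and crossing times cut time into finitely many intervals, inside each of which the set of jobs on top is constant. Within each interval, keep the speeds and process the jobs one after another. The result is still feasible and follows $q$, so it is optimal by Lemma 2. ■

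Under either hypothesis of Lemma 6, the continuity statements of Theorems 1 and 2 therefore hold on all of $(0,\infty)$.

## 6. Open Questions

Theorem 2 bears on two questions raised in [1], but settles neither.

**Question 1:** *Can the monotonicity of $\beta q_j(\beta)$ be used to bound the number of combinatorial changes in the optimal schedule?* The order in which jobs run depends on differences between these quantities, and (2) does not say that the differences are monotone.

**Question 2:** *How quickly can $q(\gamma)$ be computed from $q(\beta)$ when γ is close to β?* Inequality (2) confines the answer to an explicit small box, but does not say how to search that box efficiently.

## References

[1] N. Barcelo, D. Cole, D. Letsios, M. Nugent, and K. Pruhs, "Optimal energy trade-off schedules," in *International Green Computing Conference*, 2012. Journal version in *Sustainable Computing: Informatics and Systems*, vol. 3, no. 3, 2013. Lemma and section numbers refer to the conference version.

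[2] K. Pruhs, P. Uthaisombut, and G. J. Woeginger, "Getting the best response for your erg," *ACM Transactions on Algorithms*, vol. 4, no. 3, 2008.

[3] S. Albers and H. Fujiwara, "Energy-efficient algorithms for flow time minimization," *ACM Transactions on Algorithms*, vol. 3, no. 4, 2007.

[4] N. Bansal, H.-L. Chan, and K. Pruhs, "Speed scaling with an arbitrary power function," in *SODA*, 2009, pp. 693–701.

[5] A. Antoniadis, N. Barcelo, M. Consuegra, P. Kling, M. Nugent, K. Pruhs, and M. Scquizzato, "Efficient computation of optimal energy and fractional weighted flow trade-off schedules," *Algorithmica*, 2017. Preliminary version in *STACS*, 2014, pp. 63–74.

[6] N. Barcelo, P. Kling, M. Nugent, K. Pruhs, and M. Scquizzato, "On the complexity of speed scaling," in *MFCS*, 2015.

[7] A. Antoniadis, D. Graafsma, R. Hoeksma, and M. Vlasiou, "Refining the complexity landscape of speed scaling: Hardness and algorithms," arXiv:2512.17663, 2025.

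[8] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[9] R. Cominetti, V. Dose, and M. Scarsini, "Monotonicity of equilibria in nonatomic congestion games," arXiv:2308.00434, 2023.

[10] A. Gupta, R. Krishnaswamy, and K. Pruhs, "Online primal-dual for non-linear optimization with applications to speed scaling," arXiv:1109.5931, 2011.

[11] F. Léger and M. Sylvestre, "A synthetic approach to comparison principles for variational problems, with applications to optimal transport," arXiv:2506.18884, 2025.
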